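# ROBUST TENSOR REGRESSION WITH A MAJORITY OF OUTLIERS: LIST RECOVERY AND MATCHING LOW-DEGREE BOUNDS UNDER GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for robust low-rank tensor regression stop when half of the measurements are corrupted. We study what happens past this point. The design is Gaussian and uncorrupted, the outlier locations are independent of it, and the outlier values are adversarial. We identify thresholds $p_1=1/2,\ p_2\approx0.534,\ p_3,\dots$ through an extremal problem for univariate polynomials. Consider a tensor with $N$ entries and a fixed outlier fraction $p\in[p_{k-1},p_k)$, $k\ge2$. A polynomial-time algorithm uses $\widetilde O(N^{k/2})$ measurements to produce lists of at most $\lfloor1/(1-p)\rfloor$ candidates, whose distance to the ground truth decreases at a linear rate. Conversely, tests of degree $N^{o(1)}$ need $N^{k/2-o(1)}$ measurements, even for tensors of rank one. Within the low-degree model, low rank therefore stops improving the sample exponent at exactly $p=1/2$. We also prove that the exponent is $(1-o(1))/(1-p)$ as $p\to1$.

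***Index Terms***— robust low-rank tensor regression, list recovery, higher-order subgradient method, low-degree lower bounds

## 1. INTRODUCTION

Multiway data are often observed only through linear measurements, some of which come from faulty or hostile sensors. Robust tensor regression asks for an order-$K$ tensor $\mathcal X_\star\in\mathbb R^{n\times\cdots\times n}$, with $N=n^K$ entries, given

$$y_i\approx\langle\mathcal A_i,\mathcal X_\star\rangle,\qquad i=1,\dots,m,$$

when a fraction $p$ of the responses has been overwritten. Low rank is what makes recovery with $m\ll N$ possible.

Tong, Ma and Chi [1] approached this problem through the least absolute deviation (LAD) loss. They showed that, under Gaussian design, the loss is sharp on low-rank tensors with constant $0.79(1-2p)$. From this they derived local linear convergence of a scaled subgradient method, at a rate free of the condition number.

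The sharpness constant vanishes at $p=1/2$, but the data remain informative. For $K=3$, multilinear rank $r$ and any fixed $p<1$, exhaustive search reduces the possibilities to $\lfloor1/(1-p)\rfloor$ tensors using $O(nr+r^3)$ measurements (Remark 1). This leaves two questions. What replaces the factor $1-2p$ when most measurements are corrupted? And how many measurements does an efficient method then need?

### 1.1. Our contributions: the cost of each outlier fraction

We answer these questions for Gaussian designs with outlier locations independent of the design. Our lower bounds concern low-degree tests, a standard restricted model of efficient computation.

The factor $1-2p$ is the first member of a hierarchy of sharpness constants, indexed by a polynomial degree $k$. The $k$-th constant can be made positive exactly when $p$ is below a threshold $p_k$.

- **Algorithm.** For fixed $k\ge2$ and $p<p_k$, a higher-order subgradient method achieves list recovery from $O(N^{k/2}\log^{3/2}N)$ measurements. It starts at zero and assumes nothing about rank or conditioning (Theorem 1).
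- **Matching lower bound.** For $p\ge p_{k-1}$, some outlier rule hides a rank-one tensor from all tests of degree $N^{o(1)}$ until $m=N^{k/2-o(1)}$ (Theorem 2).
- **The thresholds.** We determine $p_2$ exactly and prove that $1/(1-p_k)=k/2+O(\sqrt{k\log k})$ (Theorem 3).

For third-order tensors of bounded rank and fixed $p$, the two bounds meet as follows, up to factors $n^{o(1)}$. The first row is included for completeness (Proposition 1).

| Outlier fraction | Measurements |
|---|---|
| $0\le p<1/2$ | $n^{3/2}$ |
| $1/2\le p<p_2\approx0.534$ | $n^3$ |
| $p_2\le p<p_3$, where $p_3>0.632$ | $n^{9/2}$ |
| $p_{k-1}\le p<p_k$ | $n^{3k/2}$ |

### 1.2. Related works

The analysis of [1] was carried over to tensor trains in [2], again for $p<1/2$. Without outliers, Luo and Zhang [3] gave low-degree evidence that $n^{K/2}$ measurements are needed. Our semidefinite norm implements the Cauchy–Schwarz certificate for random third-order tensors from [4, 5]. Related relaxations were applied to tensor sensing in [6].

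A majority of outliers has been studied in list-decodable linear regression, where the covariates may be corrupted too. With inlier fraction $\alpha$, the algorithms of [7, 8] use $N^{O(1/\alpha^4)}$ samples, and [9] proves lower bounds of the form $N^{\Omega(1/\sqrt\alpha)}$. For clean designs we obtain matching exponents, equal to $(1-o(1))/\alpha$ as $\alpha\to0$. Our lower bound uses a weaker adversary, so it applies to their model as well. Our contamination model is studied in [10] for $p<1/2$, with a focus on the error caused by dense noise. Outliers whose additive values are independent of the design are treated in [11].

Several tools come from earlier work. Damian et al. [12] showed that the first nonvanishing conditional Hermite moment governs the difficulty of a fixed single-index model. Our low-degree calculation follows their approach and that of [13]. Here the link is unknown and adversarial, and the task is to find how many moments an adversary can cancel. Extracting a few directions from Hermite coefficients appears in [14]. Alternating refinement with list pruning appears in [15], and the overlap count behind our pruning appears in [9].

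### 1.3. Paper organization and notation

Section 2 gives the model and the algorithm, Section 3 states the guarantees, and Section 4 proves them. Section 5 concludes.

**Notation.** We identify order-$K$ tensors with vectors in $\mathbb R^N$, with $K\ge1$ fixed and $n\ge2$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. Set $\alpha=1-p$. The variable $g$ is standard normal with density $\varphi$, and $h_0,h_1,\dots$ are its orthonormal Hermite polynomials.

For $a\in\mathbb R^N$, the Hermite tensor $H_t(a)\in(\mathbb R^N)^{\otimes t}$ is the symmetric tensor satisfying $\langle H_t(a),v^{\otimes t}\rangle=h_t(\langle a,v\rangle)$ for all unit $v$. For standard Gaussian $a$,

$$\mathbb E\langle H_t(a),W\rangle^2\le\|W\|_F^2,\qquad \mathbb E\big[H_t(a)\mid\langle a,v\rangle\big]=h_t(\langle a,v\rangle)\,v^{\otimes t},\tag{1}$$

with equality in the first relation for symmetric $W$. Constants $C$ may change from line to line.

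## 2. FORMULATION AND PROPOSED ALGORITHM

The sensing tensors $\mathcal A_i$ have i.i.d. standard Gaussian entries, and

$$y_i=\langle\mathcal A_i,\mathcal X_\star\rangle+s_i+e_i.\tag{2}$$

The outlier vector $s$ is supported on an unknown set $S$ that is independent of the design. Its values may depend on everything else. We consider both $|S|\le pm$ and the *Bernoulli model*, in which each index joins $S$ independently with probability $p$. The vector $e$ is optional dense noise, of level $\nu=\|e\|_1/m$.

The outliers can imitate $\lfloor1/\alpha\rfloor-1$ other tensors, each on a fraction $\alpha$ of the data. The goal is therefore a list of at most $\lfloor1/\alpha\rfloor$ tensors, one of which is close to $\mathcal X_\star$.

**Definition 1** (Outlier thresholds). Let $\mathcal P_k$ be the space of real polynomials $q$ of degree at most $k$ with $\mathbb Eq(g)=0$. For a finite nonempty $\mathcal Q\subset\mathcal P_k$, define the nonnegative numbers

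$$M^+(\mathcal Q)=\mathbb E\max_{q\in\mathcal Q}q(g),\qquad M^-(\mathcal Q)=\mathbb E\max_{q\in\mathcal Q}\big(-q(g)\big).$$

Let $R_k$ be the least $R\ge0$ such that $M^+(\mathcal Q)\le R\,M^-(\mathcal Q)$ for all such $\mathcal Q$. Set

$$p_k=\frac{R_k}{1+R_k},\qquad k(p)=\min\{k:p<p_k\}.$$

The sequence $p_k$ is nondecreasing, with $p_0=0$. Theorem 3 shows that $R_k$ is finite and tends to infinity.

### 2.1. Proposed higher-order subgradient method

Fix $k\ge2$ and $1/2\le p<p_k$. By Definition 1, some $\mathcal Q\subset\mathcal P_k$ satisfies

$$3\mu:=\alpha M^+(\mathcal Q)-pM^-(\mathcal Q)>0.\tag{3}$$

The real line splits into finitely many intervals, on each of which one member of $\mathcal Q$ is largest. Assign that member to the points of the interval, and interpolate linearly in short neighborhoods of the endpoints. This gives polynomials $q_y=\sum_{t=1}^k\theta_t(y)h_t$, with bounded continuous $\theta_t$, such that

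$$q_y\in\operatorname{conv}\mathcal Q\quad\text{for all }y,\qquad\mathbb E\,q_g(g)\ge M^+(\mathcal Q)-\mu.\tag{4}$$

At a point $\mathcal X$ and a radius $\rho>0$, the *higher-order subgradients* are

$$G_t=\frac1m\sum_{i=1}^m\theta_t\!\left(\frac{y_i-\langle\mathcal A_i,\mathcal X\rangle}{\rho}\right)H_t(\mathcal A_i),\qquad1\le t\le k.\tag{5}$$

To see the connection with [1], take $k=1$, $\mathcal Q=\{z,-z\}$ and $\theta_1=\operatorname{sign}$. Then $-G_1$ is a subgradient of the normalized LAD loss, and (3) equals $\sqrt{2/\pi}\,(1-2p)$.

**A tractable norm.** For a $d^2\times d^2$ matrix $P$, define its realignment by $P^\sharp_{(a,a'),(b,b')}=P_{(a,b),(a',b')}$. Let $\mathcal B$ consist of the $W\in\mathbb R^{d^2\times c}$ for which there are $P,P'$ with

$$\begin{pmatrix}P&W\\W^\top&P'\end{pmatrix}\succeq0,\qquad\operatorname{tr}P\le1,\quad\operatorname{tr}P'\le1,\quad\|P^\sharp\|_*\le1.\tag{6}$$

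This is a symmetric convex body inside the Frobenius unit ball. It contains $(u\otimes v)w^\top$ for all unit $u,v,w$, as one sees by taking $P=uu^\top\otimes vv^\top$ and $P'=ww^\top$. Write $\|\cdot\|_{\mathcal B}$ for the norm with unit ball $\mathcal B$, and $\|T\|_\circ=\max_{W\in\mathcal B}\langle T,W\rangle$ for its dual. Both are computable by semidefinite programming.

We reshape $(\mathbb R^N)^{\otimes t}$ using $d=N^{\lfloor t/2\rfloor}$, with $c=N$ for odd $t$ and $c=1$ for even $t$. Then $v^{\otimes t}\in\mathcal B$ for every unit $v$.

**Branching step.** Set

$$\sigma=\frac{\mu}{2k},\qquad b=\max\Big\{\sigma,\ \max_t\|\theta_t\|_\infty\Big\},\qquad\beta=\frac{\sigma}{\sqrt8\,b}.$$

Given $(\mathcal X,\rho)$, output $\mathcal X$ itself, and do the following for each $t\le k$.

1. Find $Z_t$ with $\|Z_t\|_F\le2b$ and $\|G_t-Z_t\|_\circ\le\sigma$. Skip this $t$ if none is found.
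2. Unfold $Z_t$ into an $N\times N^{t-1}$ matrix and compute a singular value decomposition.
3. For each left singular vector $w$ with singular value at least $\sigma/\sqrt2$, output $\mathcal X\pm\beta\rho w$.

There are at most $1+2k\beta^{-2}$ outputs, regardless of the dimension.

### 2.2. Pruning and step size schedule

Let $J=\lfloor1/\alpha\rfloor+1$, and choose $\zeta\in(0,1)$ with $J\alpha-J^2\zeta>1$. At radius $\rho$, a candidate $\mathcal X$ *fits* index $i$ if $|y_i-\langle\mathcal A_i,\mathcal X\rangle|\le3\rho/\zeta$. To *prune* a list, discard all candidates that fit fewer than $(\alpha-\zeta)m$ indices. Then keep a maximal subset whose pairwise distances exceed $24\rho/\zeta^2$.

As in [1], the step sizes decay geometrically. Let $\eta$ be the constant of Lemma 4 below. Put $\gamma=\max\{1-\eta,\sqrt{1-\beta^2}\}$, and choose an integer $B$ with $(1+24/\zeta^2)\gamma^B\le1/2$.

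Start with $\mathcal L_0=\{0\}$ and any $\rho_0\ge\|\mathcal X_\star\|_F$. To obtain $\mathcal L_{j+1}$ from $\mathcal L_j$, set $\rho=2^{-j}\rho_0$. Apply the branching step to all current candidates at the successive radii $\rho,\gamma\rho,\dots,\gamma^{B-1}\rho$, and then prune at radius $\gamma^B\rho$.

## 3. THEORETICAL GUARANTEES

### 3.1. A general theory of outlier thresholds

**Theorem 1** (Global linear convergence). *Fix $k\ge2$, $p\in[1/2,p_k)$ and $\delta\in(0,1)$. There is $C=C(k,p,\delta)$ with the following property. Suppose that $S$ is independent of the design, $|S|\le pm$, and*

$$m\ge CN^{k/2}\log^{3/2}N.$$

*Then, with probability at least $1-\delta$, simultaneously for all $\mathcal X_\star,s,e$ in (2), the lists satisfy $|\mathcal L_j|\le\lfloor1/\alpha\rfloor$ and*

$$\min_{\mathcal X\in\mathcal L_j}\|\mathcal X-\mathcal X_\star\|_F\le2^{-j}\rho_0\qquad\text{whenever }2^{-j}\rho_0\ge C\nu.$$

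*Each list is computed from the preceding one in $C\cdot\operatorname{poly}(m,N^k)$ arithmetic operations.*

The Bernoulli model is covered by increasing $p$ slightly, which preserves both $p<p_k$ and $\lfloor1/\alpha\rfloor$. The constants are large, and we make no claim of practical efficiency.

For the converse, an *outlier rule* is a Markov kernel that produces a corrupted response from the clean value $\langle\mathcal A_i,\mathcal X_\star\rangle$. Given a rule, consider two laws of the data.

- Under $\mathbb P_1$, the tensor $\mathcal X_\star$ is the outer product of $K$ independent uniform unit vectors. The data follow the Bernoulli model with this rule and $e=0$.
- Under $\mathbb P_0$, the design and the responses have the same marginal laws as under $\mathbb P_1$, but are independent.

**Definition 2** (Low-degree advantage). Let $\operatorname{Adv}_D$ be the least constant such that $|\mathbb E_1f-\mathbb E_0f|\le\operatorname{Adv}_D\sqrt{\operatorname{Var}_0f}$ for every polynomial $f$ of total degree at most $D$ in the design. The coefficients of $f$ may be arbitrary square-integrable functions of $y$.

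**Theorem 2** (Lower bound at rank one). *Let $D\ge1$ and $0<\epsilon\le1/4$. In each of the following cases, an outlier rule depending only on $k$ and $p$ gives $\operatorname{Adv}_D^2\le11\epsilon$:*

*(a) $k\ge1$, $p_{k-1}\le p<1$ and $m\le\epsilon^k(n/D)^{Kk/2}$;*

*(b) $p<1/2$ and $m\le\min\big\{\epsilon(n/D)^{K/2}(1-2p)^{-2},\ \epsilon^2(n/D)^K\big\}$.*

For fixed $p\ge1/2$ and $D=n^{o(1)}$, Theorems 1 and 2 match at $m=N^{k(p)/2+o(1)}$. The upper bound holds for all tensors, while the lower bound already holds at rank one. The cases $K=1$ and $K=2$ cover linear regression and matrix sensing.

List recovery is at least as hard as this testing problem. Under $\mathbb P_1$, a candidate within $\epsilon_0=\alpha^2/64$ of $\mathcal X_\star$ predicts a fresh response to within $\sqrt{\epsilon_0}$ with probability at least $\alpha(1-\epsilon_0)$. Under $\mathbb P_0$, any candidate of norm at least $1/2$ does so with probability at most $\alpha/4$. Checking a bounded list on a few fresh samples therefore distinguishes the two laws.

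**Theorem 3** (Location of the thresholds). *We have $R_1=1$,*

$$R_2=\max_{0<s\le1}\frac{e^{-s/2}}{1-s+se^{-1/(2s)}}\approx1.1457,\qquad R_3\ge\tfrac52e^{-3/8}>1.718.$$

*For a universal constant $C$ and all $k\ge1$,*

$$\lfloor k/2\rfloor\le R_k\le k/2+C\sqrt{k\log(3k)}.\tag{7}$$

*Consequently, for a universal constant $C'$,*

$$\frac1\alpha-C'\sqrt{\frac{\log(e/\alpha)}{\alpha}}\le\frac{k(p)}2\le\left\lfloor\frac1\alpha\right\rfloor.\tag{8}$$

### 3.2. Case study: third-order tensors near one half

Below one half, low rank does help. The norm (6) gives a short proof, in the spirit of [4, 6].

**Proposition 1.** *Let $K=3$, $e=0$ and $p<1/2$. Suppose that $S$ is independent of the design, $|S|\le pm$, and $\mathcal X_\star$ has multilinear rank at most $(r,r,r)$. If*

$$m\ge C(\delta)\,\frac{r^2n^{3/2}\sqrt{\log n}}{(1-2p)^2},$$

*then, with probability at least $1-\delta$, an iteration with polynomial cost per step achieves $\|\mathcal X_j-\mathcal X_\star\|_F\le2^{-j}\|\mathcal X_\star\|_F$ for all $j$.*

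Here $p$ may depend on $n$. Combine this with Theorem 1 for $k=2$ and with Theorem 2(b). For bounded rank and $p<1/2$, the list recovery bound and the low-degree bound then meet, up to factors $n^{o(1)}$, at

$$\min\left\{\frac{n^{3/2}}{(1-2p)^2},\ n^3\right\}.$$

In this model, the benefit of low rank is exhausted when $1-2p$ reaches $n^{-3/4}$.

**Remark 1.** These costs are computational. Tensors of multilinear rank at most $(2r,2r,2r)$ form a semialgebraic cone of dimension at most $d_0=6nr+8r^3$. Almost surely, no nonzero member is annihilated by $d_0$ of the sensing tensors. Two distinct tensors of rank at most $(r,r,r)$ thus agree on fewer than $d_0$ measurements. If $m\ge d_0/\zeta$, inclusion–exclusion shows that at most $\lfloor1/\alpha\rfloor$ of them match $\alpha m$ responses exactly.

**Remark 2.** Theorem 2 is unconditional for the tests in Definition 2. For general polynomial-time algorithms it is only evidence, and lattice methods beat low-degree predictions in some noiseless problems [16]. Our thresholds do not rely on exact responses, however. Theorem 1 tolerates dense noise, and the proof of Theorem 2(a) is unchanged if i.i.d. noise is added to every response.

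## 4. PROOFS

We use three standard facts.

**(F1)** [17, Theorem 4.1.1] Let $B_i$ be fixed $d\times d$ matrices, and let $\xi_i$ be independent standard Gaussian or Rademacher variables. Put $v=\max\{\|\sum B_iB_i^\top\|,\|\sum B_i^\top B_i\|\}$. Then $\mathbb P(\|\sum\xi_iB_i\|\ge x)\le2d\,e^{-x^2/(2v)}$. In particular, $(\mathbb E\|\sum\xi_iB_i\|^4)^{1/2}\le Cv\log(2d)$.

**(F2)** [18] Independent positive semidefinite $d\times d$ matrices satisfy $\mathbb E\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+C\log(2d)\,\mathbb E\max_i\|Y_i\|$.

**(F3)** (Symmetrization and contraction [19].) For independent integrable $Y_i$, fixed signs $c_i$ and independent Rademacher variables $\varepsilon_i$,

$$\mathbb E\sup_{W\in\mathcal B}\sum_ic_i\big(|\langle Y_i,W\rangle|-\mathbb E|\langle Y_i,W\rangle|\big)\le2\,\mathbb E\Big\|\sum_i\varepsilon_iY_i\Big\|_\circ.$$

The supremum is nonnegative because $0\in\mathcal B$, so Markov's inequality applies to it.

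### 4.1. Uniform estimates for the design

**Lemma 1.** *Let the columns of $T\in\mathbb R^{d^2\times c}$ be the vectorizations of i.i.d. copies $Y_1,\dots,Y_c$ of a random $d\times d$ matrix $Y$. Then*

$$\mathbb E\|T\|_\circ^2\le c\,\big\|\mathbb E\operatorname{vec}(Y)\operatorname{vec}(Y)^\top\big\|+C\sqrt{c\log(2d)\,\mathbb E\|Y\|^4}.$$

*Proof.* Take $W,P,P'$ as in (6). Positivity gives $x^2\langle TT^\top,P\rangle-2x\langle T,W\rangle+\operatorname{tr}P'\ge0$ for all real $x$. Hence $\langle T,W\rangle^2\le\langle TT^\top,P\rangle$.

Split $TT^\top$ into its mean and its fluctuation, and note that $(TT^\top)^\sharp=\sum_jY_j\otimes Y_j$. The two constraints on $P$ give

$$\|T\|_\circ^2\le\|\mathbb ETT^\top\|+\Big\|\sum_j\big(Y_j\otimes Y_j-\mathbb E\,Y\otimes Y\big)\Big\|.$$

Symmetrize the last sum and apply (F1) conditionally, with $v\le\sum_j\|Y_j\|^4$. ∎

**Lemma 2.** *Let $k\ge2$ and $\lambda,\delta>0$. If $m\ge C(k,\lambda,\delta)N^{k/2}\log^{3/2}N$, then with probability at least $1-\delta$,*

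$$\frac1m\sum_i|\langle H_t(\mathcal A_i),W\rangle|\le\|W\|_F+\lambda\|W\|_{\mathcal B}\qquad\text{for all }W\text{ and }1\le t\le k.\tag{9}$$

*Proof.* By (1), (F3), Markov's inequality and homogeneity, it suffices to make $m^{-1}\mathbb E\|\sum_i\varepsilon_iH_t(\mathcal A_i)\|_\circ$ smaller than any given constant. Constants in this proof depend only on $k$.

Let $a_1,\dots,a_t$ be independent standard Gaussian vectors, and put $a=t^{-1/2}\sum_ja_j$. Then

$$\mathbb E[a_1\otimes\cdots\otimes a_t\mid a]=\sqrt{t!/t^t}\;H_t(a).$$

Indeed, both sides are symmetric, so it is enough to test against $v^{\otimes t}$. The product $\prod_j\langle a_j,v\rangle$ is orthogonal to $h_l(\langle a,v\rangle)$ for $l\ne t$, and its inner product with $h_t(\langle a,v\rangle)$ is $\sqrt{t!/t^t}$.

Jensen's inequality therefore reduces the task to bounding $\mathbb E\|T\|_\circ$ for

$$T=\sum_{i=1}^m(u_i\otimes v_i)w_i^\top.$$

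Here $u_i,v_i\in\mathbb R^d$ are tensor products of $\ell=\lfloor t/2\rfloor$ standard Gaussian vectors, $w_i\in\mathbb R^c$ is standard Gaussian, and all factors are independent. For odd $t$, the sign $\varepsilon_i$ is absorbed into $w_i$. For even $t$, it is replaced by a Gaussian at the cost of a factor $\sqrt{\pi/2}$.

Condition on all $u_i,v_i$. Lemma 1 applies with $Y=\sum_i\xi_iu_iv_i^\top$ and Gaussian $\xi_i$. Together with (F1), it requires bounds on the norms of

$$\sum_i(u_i\otimes v_i)(u_i\otimes v_i)^\top,\qquad\sum_i\|v_i\|_2^2\,u_iu_i^\top,\qquad\sum_i\|u_i\|_2^2\,v_iv_i^\top.$$

Their means are $mI$, $mdI$ and $mdI$, and every summand has norm $\|u_i\|_2^2\|v_i\|_2^2$. Put $L=\log N$. Chi-squared tail bounds and $m\ge N$ give

$$L\,\mathbb E\max_i\|u_i\|_2^2\|v_i\|_2^2\le CL(N+\log m)^{2\ell}\le C(d^2L+m).$$

Now (F2) yields

$$\mathbb E\|T\|_\circ^2\le Cc\,(m+d^2L)+C\sqrt c\,L^{3/2}(md+d^2L).$$

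We have $c\le N\le N^{k/2}$ and $\sqrt c\,d=N^{t/2}$. For $m\ge C_1N^{k/2}L^{3/2}$ with $C_1$ large, the right side is at most $Cm^2/C_1$. ∎

Let $\mathsf W_k$ denote the Wasserstein distance of order $k$ on $\mathbb R$.

**Lemma 3.** *Let $k\ge2$ and $\eta,\delta>0$. Fix a set of $m'\ge C(k,\eta,\delta)N^{k/2}$ indices. With probability at least $1-\delta$, for every unit $v$, the empirical law of $\langle\mathcal A_i,v\rangle$ over this set is within $\eta$ of $N(0,1)$ in $\mathsf W_k$.*

*Proof.* Call the distance $w(v)$, and fix $\epsilon\in(0,1/2)$. The mean of $w(v)$ depends only on $m'$ and $k$, and tends to zero as $m'\to\infty$. As a function of the $m'$ Gaussian projections, $w(v)$ is $(m')^{-1/k}$-Lipschitz in $\ell_k$, and hence in $\ell_2$. For large $m'$, Gaussian concentration gives

$$\mathbb P\big(w(v)>2\epsilon\big)\le\exp\big(-\epsilon^2(m')^{2/k}/2\big).$$

With probability at least $1-\delta$, we thus have $w\le2\epsilon$ on an $\epsilon$-net of the sphere of size at most $(3/\epsilon)^N$. The triangle inequality gives $\sup w\le2\epsilon+\epsilon(\sup w+\|g\|_{L^k})$. Take $\epsilon$ small. ∎

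### 4.2. Proof of Theorem 1

Condition on $S$, enlarge it so that $|S|=\lfloor pm\rfloor$, and put $I=[m]\setminus S$. Both sets contain a constant fraction of the indices. Write $M^\pm=M^\pm(\mathcal Q)$.

**Lemma 4** (Higher-order sharpness). *There is $\eta\in(0,\zeta^2/8]$, depending only on $k$ and $p$, with the following property. Suppose that the conclusion of Lemma 3 holds on both $I$ and $S$. Let $\mathcal X_\star-\mathcal X=\tau\rho v$, where $v$ is a unit vector and $1-\eta\le\tau\le1$, and let $\nu\le\eta\rho$. Then*

$$\sum_{t=1}^k\langle G_t,v^{\otimes t}\rangle\ge\mu.$$

*Proof.* For small enough $\eta$, every pair $(Z,Y)$ with $\mathsf W_k(Z,g)\le\eta$ and $\mathbb E|Y-Z|\le3\eta/\alpha$ satisfies

$$\mathbb E\,q_Y(Z)\ge\mathbb E\,q_g(g)-\mu,\qquad\mathbb E\max_{q\in\mathcal Q}(-q(Z))\le M^-+\mu.\tag{10}$$

Indeed, along any sequence of such pairs with $\eta\to0$, the pair converges in law to $(g,g)$ and $|Z|^k$ is uniformly integrable. Both integrands are continuous and bounded by $C(1+|Z|^k)$, so the expectations converge.

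Put $z_i=\langle\mathcal A_i,v\rangle$ and $r_i=(y_i-\langle\mathcal A_i,\mathcal X\rangle)/\rho$. The sum in the lemma equals $m^{-1}\sum_iq_{r_i}(z_i)$.

On $I$ we have $r_i-z_i=(\tau-1)z_i+e_i/\rho$, whose average absolute value is at most $3\eta/\alpha$. By (4) and (10), the average of $q_{r_i}(z_i)$ over $I$ is at least $M^+-2\mu$.

On $S$ we have $q_{r_i}(z_i)\ge\min_{q\in\mathcal Q}q(z_i)$, whatever the response. By (10), the average over $S$ is at least $-M^--\mu$.

The total is at least $\alpha M^+-pM^--2\mu=\mu$. ∎

Work on the event where Lemma 3 holds on $I$ and $S$ with this $\eta$, and (9) holds with $\lambda=\sigma/(2b)$. This event depends only on the design. It has probability at least $1-\delta$ when $C$ is large.

**Feasibility.** For all $\mathcal X$, $\rho$ and $W$, (9) gives

$$\langle G_t,W\rangle\le b\|W\|_F+(\sigma/2)\|W\|_{\mathcal B}.$$

The right side is the support function of the sum of a Frobenius ball and a $\|\cdot\|_\circ$-ball. Hence some $Z$ satisfies $\|Z\|_F\le b$ and $\|G_t-Z\|_\circ\le\sigma/2$. Since $\|\cdot\|_\circ\le\|\cdot\|_F$, the feasible set in the branching step contains a Frobenius ball of radius $\sigma/2$. The ellipsoid method therefore finds $Z_t$ in polynomial time.

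**Contraction.** Suppose that $\|\mathcal X-\mathcal X_\star\|_F=\tau\rho\le\rho$ and $\nu\le\eta\rho$. We claim that some output of the branching step is within $\gamma\rho$ of $\mathcal X_\star$. If $\tau\le1-\eta$, take $\mathcal X$ itself.

Otherwise Lemma 4 gives a $t$ with $\langle G_t,v^{\otimes t}\rangle\ge2\sigma$. As $v^{\otimes t}\in\mathcal B$, we get $\langle Z_t,v^{\otimes t}\rangle\ge\sigma$. The singular values $\sigma_l$ and left singular vectors $w_l$ of the unfolding thus satisfy

$$\sum_l\sigma_l^2\langle w_l,v\rangle^2\ge\sigma^2,\qquad\sum_l\sigma_l^2\le4b^2.$$

Singular values below $\sigma/\sqrt2$ contribute at most $\sigma^2/2$ to the first sum. So a retained vector $w$, with a suitable sign, has $\langle w,v\rangle\ge\beta$. Then

$$\|\mathcal X+\beta\rho w-\mathcal X_\star\|_F^2\le\rho^2(\tau^2-2\tau\beta^2+\beta^2)\le(1-\beta^2)\rho^2.$$

The last step uses convexity in $\tau\in[0,1]$ and $\beta^2\le1/8$.

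**Pruning.** Suppose that $\|\mathcal X-\mathcal X_\star\|_F\le\rho$ and $\nu\le\rho$. The absolute residuals on $I$ sum to at most $3\rho m$. Hence $\mathcal X$ fits at least $(\alpha-\zeta)m$ indices. By maximality, some retained candidate is within $(1+24/\zeta^2)\rho$ of $\mathcal X_\star$.

Now take two retained candidates, and let $v$ be their normalized difference. If both fit $i$, then $|\langle\mathcal A_i,v\rangle|\le\zeta/4$. By Lemma 3 and $\mathsf W_1\le\mathsf W_k$, the fraction of such indices is at most

$$\mathbb P(|g|\le\zeta/2)+4\eta/\zeta\le\zeta.$$

If $J$ candidates were retained, together they would fit at least $\big(J(\alpha-\zeta)-\binom J2\zeta\big)m>m$ indices. So at most $\lfloor1/\alpha\rfloor$ remain.

**Conclusion.** By the choice of $B$, one round of branching and pruning reduces the radius from $\rho$ to $\rho/2$ whenever $\nu\le\eta\gamma^B\rho$. At every stage of the round there are at most $\alpha^{-1}(1+2k\beta^{-2})^B$ candidates. Induction on $j$ proves the theorem. ∎

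### 4.3. Proof of Theorem 2

The next lemma is dual to (3). If no family of degree $k$ gives positive sharpness, the adversary can cancel $k$ conditional moments without touching the design.

**Lemma 5.** *Let $k\ge1$, $p_k\le p<1$ and $z\sim N(0,1)$. There is an outlier rule $z\mapsto y'$ with the following property. If an independent coin sets $y=z$ with probability $\alpha$ and $y=y'$ otherwise, then $\mathbb E[h_t(z)\mid y]=0$ for $1\le t\le k$.*

*Proof.* Write $h=(h_1,\dots,h_k)$. Partition $\mathbb R$ into intervals $E_1,\dots,E_L$, choose $b_l\in E_l$, and let $\pi(z)=b_l$ on $E_l$. Consider

$$\mathcal C=\Big\{\big(\mathbb E[f_l(z)h(z)]\big)_{l\le L}:\ f_l\ge0,\ \textstyle\sum_lf_l=1\Big\}\subset\mathbb R^{kL}.$$

This set is convex, and it is compact by weak-* compactness. Its support function at $(\vartheta_l)_l$ is $\mathbb E\max_l\langle\vartheta_l,h(z)\rangle=M^+(\mathcal Q)$, where $\mathcal Q=\{\langle\vartheta_l,h\rangle\}_l$.

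Let $x_l=-(\alpha/p)\,\mathbb E[\mathbf 1_{E_l}(z)h(z)]$. Applying Definition 1 to $-\mathcal Q$ gives

$$\sum_l\langle\vartheta_l,x_l\rangle\le\frac\alpha pM^-(\mathcal Q)\le\frac\alpha pR_kM^+(\mathcal Q)\le M^+(\mathcal Q).$$

Thus $(x_l)_l\in\mathcal C$. Take corresponding functions $f_l$, and set $y'=b_l$ with probability $f_l(z)$. For every bounded $\psi$,

$$\alpha\,\mathbb E[\psi(\pi(z))h(z)]+p\,\mathbb E[\psi(y')h(z)]=0.\tag{11}$$

Refine the partitions so that $\pi(z)\to z$ pointwise. The laws of $(z,y')$ are tight on $\mathbb R\times[-\infty,\infty]$, so a subsequence converges. The marginal of $z$ is fixed, which makes $h(z)$ uniformly integrable. Hence (11) passes to the limit, with $\pi(z)=z$, for every continuous $\psi$ on $[-\infty,\infty]$.

This says that $\mathbb E[h(z)\mid y]=0$. Finally, replace infinite responses by zero. The identity is preserved by the tower property. ∎

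We now bound the advantage. For any rule, put $\lambda_t(y)=\mathbb E[h_t(z)\mid y]$ and $a_t=\mathbb E\lambda_t(y)^2\le1$. Expand a test as

$$f=\sum_{\mathbf t\in\mathbb N^m,\ |\mathbf t|\le D}\Big\langle F_{\mathbf t}(y),\ \bigotimes_iH_{t_i}(\mathcal A_i)\Big\rangle,$$

where $|\mathbf t|=\sum_it_i$ and each coefficient is symmetric within each block. Orthogonality gives $\operatorname{Var}_0f\ge\sum_{\mathbf t\ne0}\mathbb E\|F_{\mathbf t}(y)\|_F^2$.

The vector $y$ has the same law for every unit $\mathcal X_\star$, so it is independent of $\mathcal X_\star$. By (1),

$$\mathbb E_1f-\mathbb E_0f=\sum_{\mathbf t\ne0}\mathbb E_y\Big[\prod_i\lambda_{t_i}(y_i)\,\big\langle F_{\mathbf t}(y),\mathbb E\mathcal X_\star^{\otimes|\mathbf t|}\big\rangle\Big].$$

For independent uniform unit vectors $u,u'\in\mathbb R^n$ and $1\le l\le D$,

$$\|\mathbb E\mathcal X_\star^{\otimes l}\|_F^2=\big(\mathbb E\langle u,u'\rangle^l\big)^K\le(D/n)^{Kl/2}.$$

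Apply Cauchy–Schwarz, and then bound each coefficient of $(1+\sum_{t\ge1}a_tx^t)^m$ by the whole series. For any $x\in(0,1/2]$, this gives

$$\operatorname{Adv}_D^2\le\sum_{l=1}^D(D/n)^{Kl/2}\sum_{|\mathbf t|=l}\prod_ia_{t_i}\le\exp\Big(m\sum_{t\ge1}a_tx^t\Big)\sum_{l\ge1}\Big(\frac{(D/n)^{K/2}}x\Big)^l.\tag{12}$$

In case (a), Lemma 5 at degree $k-1$ gives $a_1=\cdots=a_{k-1}=0$. For $k=1$, any rule will do. Take $x=1/(2m^{1/k})$.

In case (b), use the rule $y'=-z$, for which $a_1=(1-2p)^2$. Take $x=1/\big(2\max\{m(1-2p)^2,\sqrt m\}\big)$.

In both cases, the exponential in (12) is at most $e$, and the geometric ratio is at most $2\epsilon$. Therefore $\operatorname{Adv}_D^2\le2e\epsilon/(1-2\epsilon)\le11\epsilon$. ∎

### 4.4. Proof of Theorem 3

**Lower bound in (7).** Let $\ell=\lfloor k/2\rfloor$, and let $\mathsf K(y,z)=\sum_{t=0}^\ell h_t(y)h_t(z)$ be the Christoffel–Darboux kernel. For each $y$, the polynomial

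$$z\mapsto\mathsf K(y,z)^2/\mathsf K(y,y)-1$$

lies in $\mathcal P_k$ and is at least $-1$. Every finite family of these polynomials therefore has $M^-\le1$. By Cauchy–Schwarz, their supremum over $y$ is $\mathsf K(z,z)-1$, which has mean $\ell$. Let finite sets of $y$ increase to a dense set. Monotone convergence gives $R_k\ge\ell$.

**Upper bound in (7).** The idea is that $q\varphi$ is concentrated in a disk of radius $\sqrt{2k}$ in the time–frequency plane. Poisson summation then bounds each of its values in terms of its negative part.

Fix $\mathcal Q\subset\mathcal P_k$. Subtracting one member from all members changes neither $M^+$ nor $M^-$, so assume $0\in\mathcal Q$. Then

$$F:=\varphi\cdot\max_{q\in\mathcal Q}(-q)\ge0,\qquad\int F=M^-.$$

Take $q\in\mathcal Q$ and put $u=q\varphi$. Since $u\ge-F$ and $\int u=0$, we have $\int u_+=\int u_-\le M^-$. Define

$$V(y,\xi)=\int u(y+x)\,e^{-x^2/2}e^{-\mathrm i\xi x}\,dx.$$

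Then $V(y,0)\le M^-$ and $|V|\le2M^-$.

*Step 1: decay outside a disk.* Put $w=y-\mathrm i\xi$. Completing the square, as for the Bargmann transform, gives

$$|V(y,\xi)|=|\Pi(w)|\,e^{-|w|^2/4},\qquad\Pi(w)=\frac1{\sqrt{2\pi}}\int q(x+w/2)e^{-x^2}dx.$$

The polynomial $\Pi$ has degree at most $k$. Let $\Lambda_0=\sqrt{2k}$, and apply the maximum principle to $\Pi(w)/w^k$ on $|w|\ge\Lambda_0$. Using $\log(1+x)\le x$, we obtain in that region

$$|V(y,\xi)|\le2M^-\Big(\frac{|w|}{\Lambda_0}\Big)^ke^{-(|w|^2-\Lambda_0^2)/4}\le2M^-e^{-(|w|-\Lambda_0)^2/4}.$$

Set $\Lambda=\Lambda_0+2\sqrt{\log(3k)}$ and $E(x)=e^{-(|x|-\Lambda)_+/2}$. For $|w|\ge\Lambda$, it follows that

$$|V(y,\xi)|\le\frac{M^-}ke^{-(|w|-\Lambda)}\le\frac{M^-}kE(y)E(\xi).\tag{13}$$

*Step 2: a pointwise bound.* For $a\in\mathbb Z$ and $y\in[a,a+1)$, define

$$\Omega(y)=1+\max_{x\in[a,a+1]}\sqrt{(\Lambda^2-x^2)_+},\qquad\tau(y)=2\pi/\Omega(y).$$

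Thus $1\le\Omega\le\Lambda+1$ and $y^2+\Omega(y)^2\ge\Lambda^2$. Poisson summation gives

$$\sum_{j\in\mathbb Z}u(y+j\tau)e^{-(j\tau)^2/2}=\frac\Omega{2\pi}\sum_{l\in\mathbb Z}V(y,l\Omega).$$

Estimate (13) applies to every term on the right, except $l=0$ when $|y|<\Lambda$. Also $\Omega\sum_lE(l\Omega)\le\Omega+\int E\le C\Lambda$. Isolating the term $j=0$ yields

$$u(y)\le M^-\frac{\Omega(y)}{2\pi}\mathbf 1_{|y|<\Lambda}+\frac{C\Lambda M^-}kE(y)+\sum_{j\ne0}e^{-(j\tau(y))^2/2}F\big(y+j\tau(y)\big).\tag{14}$$

*Step 3: integration.* The right side of (14) does not depend on $q$, so its integral bounds $M^+$.

The function $\sqrt{(\Lambda^2-y^2)_+}$ has integral $\pi\Lambda^2/2$ and total variation $2\Lambda$. The first term therefore integrates to at most $(\Lambda^2/4+\Lambda)M^-$. The second integrates to at most $C\Lambda^2M^-/k\le CM^-$.

For the third term, $\tau$ is constant on each $[a,a+1)$, so substitute $z=y+j\tau$ there. For fixed $z$ and $a$, at most $1+1/\tau\le C\Lambda$ integers $j$ satisfy $z-j\tau\in[a,a+1)$. Each has $|j\tau|\ge|z-a|-1$. The integral is thus at most

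$$C\Lambda\int F(z)\sum_{a\in\mathbb Z}e^{-(|z-a|-1)_+^2/2}\,dz\le C\Lambda M^-.$$

Altogether $R_k\le\Lambda^2/4+C\Lambda$, which proves (7).

**Proof of (8).** The integer $k(p)$ is the least $k$ with $R_k>1/\alpha-1$. The lower bound in (7) gives $k(p)\le2\lfloor1/\alpha\rfloor$. Applying the upper bound at $k=k(p)\le2/\alpha$ gives the other inequality.

**Degrees one and two.** Symmetry of $g$ gives $R_1=1$. Define

$$\chi(s)=\frac{e^{-s/2}}{1-s+se^{-1/(2s)}},\qquad s>0.$$

For $c>0$, put $a=1/c-c$. When $c\le1$, direct integration for $\mathcal Q=\{0,\ z^2-1\pm az\}$ gives

$$M^+=2\varphi(c)/c,\qquad M^-=2\big(a\varphi(0)+c\varphi(1/c)\big).$$

Their ratio is $\chi(c^2)$. Hence $R_2\ge R:=\max_{0<s\le1}\chi(s)\ge\chi(0.4)>1.14$. For $s\ge1$, Taylor's inequality bounds the denominator of $\chi$ below by $1/2+1/(10s)$, so $\chi(s)<1.11$. Thus $\chi\le R$ on $(0,\infty)$.

For the upper bound, consider the closed curve $\Gamma(z)=e^{-z^2/2}(1,z)$. It bounds the convex body

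$$U=\big\{(x,y):0\le x\le1,\ |y|\le x\sqrt{-2\log x}\big\}.$$

The linear functional $(a,1)$ has maximum $e^{-c^2/2}/c$ and minimum $-ce^{-1/(2c^2)}$ on $U$. So $\chi(c^2)\le R$ says that, in direction $(a,1)$, the support function of $U$ is at most that of $R((1,0)-U)$. As $c$ varies, $a$ covers $\mathbb R$. Reflection and continuity cover the remaining directions. Therefore $-U$ lies in a translate of $RU$.

Write the members of any $\mathcal Q\subset\mathcal P_2$ as $\langle\vartheta,(z,z^2-1)\rangle$, and let $\psi(x)=\max_\vartheta\langle\vartheta,x\rangle$. For a planar convex body, let $\operatorname{Per}$ be the integral of $\psi(\text{unit tangent})$ along its counterclockwise boundary. This is twice a mixed area, so it is translation invariant, positively homogeneous and monotone under inclusion [20, Section 5.1]. Since $\Gamma'(z)=-e^{-z^2/2}(z,z^2-1)$,

$$\sqrt{2\pi}\,M^+=\operatorname{Per}(-U)\le R\operatorname{Per}(U)=R\sqrt{2\pi}\,M^-.$$

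Hence $R_2=R$.

**Degree three.** Take $\mathcal Q=\{0,\ z^2-1\pm az^3\}$ with $a=2/(3\sqrt3)$. The function $1-z^2+a|z|^3$ is nonnegative, so $M^-=a\,\mathbb E|g|^3=4a\varphi(0)$. The function $z^2-1+a|z|^3$ is positive exactly when $|z|>\sqrt3/2$, and integration gives $M^+=10a\varphi(\sqrt3/2)$. The ratio is $\frac52e^{-3/8}$. ∎

### 4.5. Proof of Proposition 1

Use (6) with $d=c=n$. Lemma 1 shows that a standard Gaussian tensor $T$ has $\mathbb E\|T\|_\circ^2\le Cn^{3/2}\sqrt{\log n}$. Let

$$f(\mathcal X)=\frac1m\sum_i|y_i-\langle\mathcal A_i,\mathcal X\rangle|,\qquad\mu_1=\sqrt{2/\pi}\,(1-2p),\qquad\lambda=\frac{\mu_1}{24r}.$$

By (F3) and Markov's inequality, with probability at least $1-\delta$, every $\Delta$ satisfies

$$f(\mathcal X_\star+\Delta)-f(\mathcal X_\star)\ge\frac1m\sum_{i\notin S}|\langle\mathcal A_i,\Delta\rangle|-\frac1m\sum_{i\in S}|\langle\mathcal A_i,\Delta\rangle|\ge\mu_1\|\Delta\|_F-\lambda\|\Delta\|_{\mathcal B}.\tag{15}$$

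Start at $\mathcal X_0=0$. Let $\widehat{\mathcal X}$ minimize the convex function $f(\mathcal X)+\lambda\|\mathcal X-\mathcal X_j\|_{\mathcal B}$. Let $\mathcal X_{j+1}$ be its higher-order SVD truncated to rank $(r,r,r)$. Optimality, (15) and the triangle inequality give

$$\mu_1\|\widehat{\mathcal X}-\mathcal X_\star\|_F\le2\lambda\|\mathcal X_j-\mathcal X_\star\|_{\mathcal B}\le4r\lambda\|\mathcal X_j-\mathcal X_\star\|_F.$$

The last step holds because $\mathcal X_j-\mathcal X_\star$ is a sum of at most $(2r)^2$ mutually orthogonal rank-one tensors. The truncation error is at most $\sqrt3$ times the best rank-$(r,r,r)$ approximation error [21]. Therefore

$$\|\mathcal X_{j+1}-\mathcal X_\star\|_F\le3\|\widehat{\mathcal X}-\mathcal X_\star\|_F\le\tfrac12\|\mathcal X_j-\mathcal X_\star\|_F.\qquad∎$$

## 5. CONCLUSIONS

Under a clean Gaussian design with independent outlier locations, the breakdown point $1/2$ of the LAD loss is the first of infinitely many thresholds. For each fixed outlier fraction from one half onward, a single extremal problem yields both a polynomial-time list recovery method and an outlier rule that makes its sample exponent optimal against low-degree tests, even at rank one. We have not evaluated $p_k$ exactly for $k\ge3$, nor shown that all the thresholds are distinct. It also remains open to obtain practical constants, and to derive the lower bound from a standard hardness assumption.
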